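# On the Set-Covering Polytope: Short proofs for facets and minimal inequalities with coefficients in {0, 1, 2, 3}

Claude

*Autonomous unpublished manuscript*

**Abstract**

Saxena [3] used kernel hypergraphs to characterize the valid inequalities with coefficients in $\{0,1,2,3\}$ and right hand side 3 that define facets of a full-dimensional set-covering polytope. We give a shorter proof. One application of the rank–nullity theorem determines the dimension of the face, and necessity and sufficiency are read off together. The proof works for any positive integer right hand side $r$ with coefficients in $\{0,\dots,r\}$. For right hand side 3 we also give a short proof of the other central theorem of [3], which matches the minimal inequalities that dominate a given valid inequality and share its support with certain independent dominating sets of its generator hypergraph.

*Key words*: set covering, facets, minimal inequalities, kernel hypergraphs, generator hypergraphs.

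# 1 Introduction

Let $A$ be an $m\times n$ matrix of zeros and ones with no zero row. The set covering problem asks for the minimum of a linear function over the polytope

$$P=\operatorname{conv}\{x\in\{0,1\}^n \mid Ax\ge \mathbf 1\}.$$

Balas and Ng [1] characterized the facets of $P$ with coefficients in $\{0,1,2\}$. Coefficients in $\{0,1,2,3\}$ were treated by Sánchez-García, Sobrón and Vitoriano [4] and, independently, by Saxena [3]. This note reproves Saxena's main result, the facet criterion [3, Theorem 2.6]. It also reproves the correspondence [3, Theorem 3.4] on which the procedures of that paper depend.

The closest later work we know is that of Lamothe, Contardo and Gruson [2]. They characterize facets by *tilting vectors*, which describe the freedom to rotate an inequality about its contact points. They also exploit zero coefficients and extend several earlier facet conditions. Our dimension formula measures the same freedom, and we claim no priority for it as a statement. Our contribution is the short derivation of the two theorems. We know [1], [2] and [4] through their abstracts and, for [1] and [4], through the account in [3]. The step-by-step comparisons below are therefore made with [3].

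*Section 1.1* fixes the terminology, and *Section 1.2* outlines the arguments.

## 1.1 Definitions and Notations

Let $M$ and $N$ index the rows and columns of $A$. A set of columns *covers* row $i$ if it contains some $j$ with $A_{ij}=1$. For $Q\subseteq N$, let $M(Q)$ be the set of rows that $Q$ does not cover, and call $Q$ a *cover* if $M(Q)=\emptyset$. We write $\chi^Q$ for the incidence vector of $Q$, $u_j$ for the $j$th unit vector, and $\mathbb R^Q$ for the span of $\{u_j\mid j\in Q\}$. The span of a family of sets is the linear span of their incidence vectors.

Let $r$ be a positive integer and let $\alpha\in\{0,\dots,r\}^N$. Put $J_t=J_t^\alpha=\{j\mid\alpha_j=t\}$. The *weight* of $Q$ is $\alpha\chi^Q$, and $Q$ is *tight* if its weight is $r$. We call $\alpha$ *valid* if $\alpha x\ge r$ holds on $P$, and denote the set of valid vectors by $\mathcal I_r$. A valid vector is *minimal* if lowering any one coefficient destroys the validity of the inequality.

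A *reduced cover* is a set $C\subseteq N\setminus J_0$ that covers $M(J_0)$, that is, one for which $C\cup J_0$ is a cover. Put

$$U=\{j\mid \{j\}\text{ is a reduced cover}\}.$$

Both notions depend only on $J_0$. If $\alpha$ is valid, then $U\subseteq J_r$.

The remaining notions are taken from [3]. Every edge of a hypergraph has at least two vertices. A *subhypergraph* consists of some vertices and some of the edges contained in them. A vertex in no edge is *isolated*, and forms a connected component by itself. A hypergraph is *strongly connected with respect to* a vertex set $Q$ if its other vertices can be listed as $v_1,\dots,v_p$ so that each $v_i$ lies in an edge contained in $Q\cup\{v_1,\dots,v_i\}$.

A vertex set $S$ is *independent* if it contains no edge. It *dominates* $v\notin S$ if $v$ lies in an edge contained in $S\cup\{v\}$, and it is *dominating* if it dominates every vertex outside it.

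The *cover hypergraph* $H=H^\alpha$ of $\alpha\in\mathcal I_r$ has vertex set $V=N\setminus(J_0\cup J_r)$. Its edges are the tight reduced covers contained in $V$. A tight reduced cover that meets $J_r$ is a singleton, so

$$\text{the tight reduced covers are the edges of }H\text{ and the sets }\{j\},\ j\in U. \tag{1.1}$$

Finally, for any hypergraph $H$ we write $\rho(H)$ for the dimension of the span of its edges.

## 1.2 Main Results

In *Section 2* we show that the face defined by $\alpha\in\mathcal I_r$ has dimension $|U|+\rho(H)+|K|-1$, where $K$ is the set of columns of $J_0$ omitted by some tight cover. The three variable terms are at most $|J_r|$, $|V|$ and $|J_0|$, which add up to $n$. When $P$ is full-dimensional, the facet criterion (*Theorem 2.5*) says that all three bounds are attained.

In *Section 3* we take $r=3$. The minimal inequalities with a fixed support correspond to those maximal independent sets of one graph that satisfy a condition at its isolated vertices. The generator hypergraph theorem (*Theorem 3.2*) follows by restricting attention to the sets that contain $J_1^\alpha$.

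The proofs use only elementary linear algebra and assume no result from the references.

# 2 Facets and Minimal Valid Inequalities

We begin with the usual tests for validity and minimality.

**Lemma 2.1** *A vector $\alpha\in\{0,\dots,r\}^N$ is valid if and only if every reduced cover has weight at least $r$. A valid $\alpha$ is minimal if and only if every column outside $J_0$ lies in a tight reduced cover. In that case a tight reduced cover exists.*

**Proof:** The map $C\mapsto C\setminus J_0$ sends the covers onto the reduced covers and preserves weight. This gives the first statement. A coefficient $\alpha_j$ cannot be lowered exactly when some tight cover contains $j$. If this holds for all $j$ in $N\setminus J_0$, which is nonempty by validity, then a tight cover exists. Adding $J_0$ to that cover shows that the same holds for $j\in J_0$. ■

The next lemma contains the whole polyhedral argument. We use the convention $\dim\emptyset=-1$.

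**Lemma 2.2** *Let $\alpha\in\mathcal I_r$ and $F=\{x\in P\mid\alpha x=r\}$. Let $K$ be the set of $k\in J_0$ omitted by some tight cover. Then*

$$\dim F+1=|U|+\rho(H)+|K|. \tag{2.1}$$

**Proof:** Let $L$ be the span of the tight covers. Their convex hull $F$ lies in a hyperplane that misses the origin, so $\dim L=\dim F+1$. Deleting the coordinates in $J_0$ maps $L$ onto the span of the tight reduced covers, which has dimension $|U|+\rho(H)$ by (1.1). The null space of this map is $L\cap\mathbb R^{J_0}$, and it suffices to show that this space equals $\mathbb R^K$.

If a tight cover $C$ omits $k\in J_0$, then $C\cup\{k\}$ is also a tight cover, so $u_k\in L$. If $k\in J_0\setminus K$, then $rx_k=\alpha x$ holds at every tight cover and hence on $L$. Since $\alpha x$ vanishes on $\mathbb R^{J_0}$, we get $x_k=0$ on $L\cap\mathbb R^{J_0}$. ■

**Definition 2.3** ([3]) A *kernel hypergraph* is a nonempty hypergraph whose incidence matrix is square and nonsingular and in which every vertex lies in at least two edges.

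**Lemma 2.4** *A hypergraph $H$ on $q\ge1$ vertices has $\rho(H)=q$ if and only if it is strongly connected with respect to the vertex set of some kernel subhypergraph.*

**Proof:** Given such a subhypergraph, the span of the edges of $H$ contains the unit vectors of its vertices. It then contains $u_{v_1},\dots,u_{v_p}$ in turn, so $\rho(H)=q$.

Conversely, keep just $q$ linearly independent edges. As long as some vertex lies in exactly one remaining edge, delete that vertex and that edge. The other edges stay intact, and the determinant of the incidence matrix changes at most in sign. The vertices never run out, because the deleted edge has a second vertex. The process therefore ends at a kernel hypergraph, and the deleted vertices in reverse order form the required list. ■

For $k\in J_0$, let $T(k)=M(J_0\setminus\{k\})\setminus M(J_0)$. These are the rows covered by $k$ and by no other column of $J_0$. The case $r=3$ of the following theorem is [3, Theorem 2.6].

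**Theorem 2.5** *Let $P$ be full-dimensional and let $\alpha\in\mathcal I_r$. Then $\alpha x\ge r$ defines a facet of $P$ if and only if $\alpha$ is minimal and the following conditions hold.*

1. *Each component of $H^\alpha$ is strongly connected with respect to the vertex set of one of its kernel subhypergraphs.*
2. *For each $k\in J_0$ with $T(k)\ne\emptyset$, some column of $J_r$ or some edge of $H^\alpha$ covers $T(k)$.*

**Proof:** Compare (2.1) term by term with $n=|J_r|+|V|+|J_0|$. The face is a facet exactly when

$$U=J_r,\qquad \rho(H)=|V|,\qquad K=J_0.$$

By *Lemma 2.1* and (1.1), the first two equalities imply minimality, and minimality implies the first equality. We may therefore assume that $\alpha$ is minimal and interpret the other two.

Since $\rho$ is additive over components, the second equality is condition 1, by *Lemma 2.4*.

A column $k\in J_0$ belongs to $K$ exactly when $C\cup(J_0\setminus\{k\})$ is a cover for some tight reduced cover $C$, that is, when some tight reduced cover covers $T(k)$. This is automatic if $T(k)=\emptyset$, because a tight reduced cover exists. By (1.1) and $U=J_r$, the third equality is thus condition 2. ■

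**Remark 2.6** The proof in [3] obtains necessity from a block decomposition of a matrix of tight points. For sufficiency it constructs three families of points and leaves their independence to the reader. *Lemma 2.2* replaces both arguments, and also gives the dimension when the face is not a facet. Comparing $C$ with $C\cup\{k\}$ is a standard device. *Lemma 2.4* is [3, Theorem 2.5], and deleting vertices of degree one is Saxena's idea. The extension beyond $r=3$ is announced without proof in [3, Remark 2.7]. The prototype of condition 2 is due to Balas and Ng [1].

As an illustration, take five columns and a nonempty set $Q\subseteq\{1,2,3,4\}$. Let the rows have as supports the six pairs in $\{1,2,3,4\}$ and the pairs $\{i,5\}$ with $i\in Q$. The inequality $x_1+x_2+x_3+x_4\ge3$ is valid, with $U=\emptyset$. Its cover hypergraph consists of all four triples and is a kernel hypergraph, so $\rho(H)=4$. Some triple covers $T(5)$ exactly when $|Q|\le3$. By (2.1), the face is a facet if $|Q|\le3$ and has dimension 3 if $|Q|=4$.

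# 3 Minimal Valid Inequalities with a Given Support

From now on $r=3$. Fix $\alpha\in\mathcal I_3$ and put

$$\mathcal F^\alpha=\{\beta\in\mathcal I_3\mid \beta\text{ is minimal},\ \beta\le\alpha,\ J_0^\beta=J_0^\alpha\}.$$

All coefficient vectors in this section have zero set $J_0=J_0^\alpha$, so they have the same reduced covers. The empty set is not one of these, because $\alpha$ is valid.

Let $W=N\setminus(J_0\cup U)$, and let $G$ be the graph on $W$ whose edges are the two-element reduced covers contained in $W$. Call a three-element reduced cover a *covering triple*. For $X\subseteq W$, let $\beta^X$ have coefficient 0 on $J_0$, 1 on $X$, 2 on $W\setminus X$, and 3 on $U$.

**Lemma 3.1** *Let $\beta\in\{0,1,2,3\}^N$ have zero set $J_0$.*

1. *$\beta$ is valid if and only if it equals 3 on $U$ and $J_1^\beta$ is independent in $G$.*
2. *$\beta$ is valid and minimal if and only if $\beta=\beta^X$ for a maximal independent set $X$ of $G$ such that*

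$$\text{every isolated vertex of }G\text{ lies in a covering triple contained in }X. \tag{3.1}$$

**Proof:** A reduced cover of weight less than 3 is a single column or a pair of columns of weight 1. Statement 1 now follows from *Lemma 2.1*. By the same lemma, a minimal $\beta$ has coefficient 3 only on $U$, so it equals $\beta^X$ for an independent $X$.

For any independent $X$, the definition of the cover hypergraph shows that

$$\text{the edges of }H^{\beta^X}\text{ are the edges of }G\text{ that meet }X\text{ and the covering triples in }X. \tag{3.2}$$

Minimality means that every vertex of $W$ lies in one of these edges. For the vertices outside $X$, this says that $X$ is maximal. A maximal $X$ contains all isolated vertices of $G$, and for them the requirement is (3.1). Every other vertex of $X$ lies in an edge of $G$. ■

We now recall the construction in [3]. The *residual graph* of a valid vector has as vertices the columns of coefficient 2 that are isolated in its cover hypergraph. Two of them are adjacent when they form a reduced cover.

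Lower to 2 each coefficient 3 of $\alpha$ outside $U$, and call the result $\tilde\alpha$. Then lower to 1 the coefficient of each isolated vertex of the residual graph of $\tilde\alpha$. The result $\hat\alpha$ is the *refinement* of $\alpha$. The proof below shows that both vectors are valid.

For $t=1,2$, let $I_t$ be the set of isolated vertices of $H^{\hat\alpha}$ with coefficient $t$. The *generator hypergraph* $\mathcal G^\alpha$ has vertex set $I_1\cup I_2$ and three kinds of edges:

- (a) the edges of the residual graph of $\hat\alpha$;
- (b) the pairs $\{j,k\}$ with $j\in I_1$ and $k\in I_2$ such that $\{j,k,l\}$ is a reduced cover for some $l\in J_1^{\hat\alpha}$;
- (c) the covering triples $\{j,k,l\}$ with $j\in I_1$ and with $k,l\in I_2$ nonadjacent in that residual graph.

The following is [3, Theorem 3.4], with the correspondence written out.

**Theorem 3.2** *Let $\alpha\in\mathcal I_3$. The map $S\mapsto\hat\alpha-\chi^S$ is a bijection from the independent dominating sets of $\mathcal G^\alpha$ contained in $I_2$ onto $\mathcal F^\alpha$. Its inverse is $\beta\mapsto J_1^\beta\cap I_2$. In particular, $\mathcal F^\alpha$ is nonempty if and only if such a set exists.*

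**Proof:** For an independent set $X$ of $G$, let $R(X)$ be the set of vertices of $W\setminus X$ with no neighbour in $X$. By (3.2), the residual graph of $\beta^X$ is the induced subgraph $G[R(X)]$.

The set $B=J_1^\alpha$ is independent by *Lemma 3.1*, and $\tilde\alpha=\beta^B$. Hence $\hat\alpha=\beta^Y$, where $Y$ consists of $B$ and the isolated vertices of $G[R(B)]$. The set $Y$ is independent, so $I_2=R(Y)$. A maximal independent set of $G$ containing $B$ meets $R(B)$ in a maximal independent set of $G[R(B)]$, and therefore contains $Y$.

Now $\beta^X\le\alpha$ holds exactly when $B\subseteq X$. By *Lemma 3.1*, $\mathcal F^\alpha$ thus consists of the vectors $\beta^{Y\cup S}=\hat\alpha-\chi^S$ for which

- (i) $S$ is a maximal independent set of $G[I_2]$, and
- (ii) $Y\cup S$ satisfies (3.1).

The edges of $\mathcal G^\alpha$ inside $I_2$ are those of $G[I_2]$. So for $S\subseteq I_2$, condition (i) says that $S$ is independent in $\mathcal G^\alpha$ and dominates every vertex of $I_2\setminus S$.

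Assume (i). All isolated vertices of $G$ belong to $Y$. By (3.2), $I_1$ consists of those among them that lie in no covering triple contained in $Y$. Hence (ii) says that each $j\in I_1$ lies in a covering triple $\{j,k,l\}$ with $k\in S$ and $l\in Y\cup S$. The case $l\in Y$ is domination of $j$ through an edge of type (b), where $l\ne j$ is automatic because $j$ is isolated in $G$. The case $l\in S$ is domination through an edge of type (c). Thus (ii) says that $S$ dominates every vertex of $I_1$.

Finally, $S=(Y\cup S)\cap I_2$, which gives the inverse map. ■

**Remark 3.3** In [3], two lemmas show that refinement preserves $\mathcal F^\alpha$. Two further claims, with five cases between them, then establish the two directions. Here the graph $G$ stays fixed while the coefficients change, and (3.2) accounts for all these steps. Choosing the columns of coefficient 1 so that no two of them cover the relevant rows goes back to the procedure of [4], as explained in [3, Section 4].

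To see the effect of (3.1), take five columns and four rows with supports $\{2,4\}$, $\{2,5\}$, $\{3,4\}$ and $\{1,3,5\}$. The inclusion-minimal covers are $\{2,3\}$, $\{4,5\}$ and $\{1,2,4\}$. For $\alpha=(2,2,2,2,2)$, the graph $G$ has the edges $\{2,3\}$ and $\{4,5\}$ and the isolated vertex 1. Of its four maximal independent sets, only $\{1,2,4\}$ satisfies (3.1). The only member of $\mathcal F^\alpha$ is therefore

$$x_1+x_2+2x_3+x_4+2x_5\ge3,$$

which arises from $\hat\alpha=(1,2,2,2,2)$ and $S=\{2,4\}$. By (2.1) its face has dimension 2, so this minimal inequality does not define a facet.
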